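# A Short Proof of Interior Consistency for the Covariate Order Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariate order method of Kvaløy and Lindqvist estimates the hazard rate in censored exponential regression by smoothing an artificial point process. An elementary proof of its consistency is given, in which the estimator is treated as a Riemann sum. There is a single covariate with a density, the hazard rate is continuous and bounded away from zero and infinity, and the censoring density is continuous in the covariate. The kernel may be any probability density on $[-1,1]$, and the bandwidth $h$ may vary, provided that $h\to0$ and $nh\to\infty$ uniformly. The error probabilities tend to zero uniformly on compact subsets of the interior of the covariate support. Consistency can fail at the endpoints, and for a constant bandwidth on a compact interval the missing factor is identified.

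**Keywords and phrases:** Hazard regression, kernel estimation, concomitants of order statistics, consistency, renewal bound

## 1 Introduction

Consider censored exponential lifetimes whose hazard rate $\lambda(x)$ is an unknown function of a covariate. The covariate order method sorts the observations by covariate, lays the observation times end to end, and smooths the points at which uncensored times end. Kvaløy (2002) based tests for covariate effect on this construction. The consistency of the estimator is the main result, Theorem 1.2.2, of Kvaløy and Lindqvist (2004), referred to below as KL.

The proof in KL is the only earlier one known to us. It first finds the limiting conditional intensity of the point process, by transforming to uniform covariates and comparing three indices through four error terms. It then applies martingale smoothing of the kind introduced by Ramlau-Hansen (1983). The resulting bound needs a square integrable kernel and concerns a nonrandom point of the time axis. The estimator is evaluated at a point computed from the same data, and this substitution needs a further argument which KL do not give.

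In this paper we start at that random point and count observations outwards. Near the covariate value $x$, the observation times have mean about $\mu(x)$, and a fraction about $\lambda(x)\mu(x)$ of them are uncensored. The estimator is therefore close to a Riemann sum in which $\mu(x)$ cancels. For a Lipschitz kernel and a constant bandwidth this is the entire proof. One elementary inequality for random walks then handles both general kernels and varying bandwidths. The intensity theorem of KL is no longer needed, but we give a short proof of it too.

The ingredients have well known precedents. Conditional independence of the sorted observations is used by Bhattacharya (1974), and regression by averaging over neighbouring ranks is studied by Yang (1981). Passing from continuous to integrable functions by a first moment bound is familiar from Stone (1977). The bound on visits to an interval is standard in renewal theory (Feller, 1971). Using a hidden binomial variable to spread out a sum is in the spirit of the Kolmogorov–Rogozin inequality (Rogozin, 1961).

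The results are stated in Section 2.1. Read literally, the statements in KL are false at the endpoints, where KL themselves note a bias and recommend reflection. Section 2.2 shows by example why the statements must be qualified. All proofs are in Section 3.

## 2 The covariate order estimator and its consistency

We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(Z,C)$ and $\delta=\mathbf 1(Z\le C)$. The covariate $X$ takes values in $\mathcal X\subseteq\mathbb R$ and has a density, with distribution function $F$. Given $X=x$, the lifetime $Z$ is exponential with rate $\lambda(x)$ and is independent of the censoring time $C$. We assume throughout:

**(A)** The function $\lambda$ is continuous on $\mathcal X$, and $0<a\le\lambda\le M<\infty$. Either there is no censoring, or $C$ has a conditional density $f_C(t|x)$ which is continuous in $x$ for each $t>0$.

KL require in addition bounds on derivatives in $x$, and two moments of $C$. These will not be needed.

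### 2.1 Construction and main results

Number the observations so that $X_1<\dots<X_n$, and put
$$
W_0=0,\qquad W_i=T_1+\dots+T_i,\qquad j(x)=\#\{i:X_i\le x\}.
$$
The artificial process has an event at $W_i/n$ whenever $\delta_i=1$. Covariate values are mapped to its time axis by the correspondence function and its estimate,
$$
s(x)=E[T\mathbf 1(X\le x)],\qquad \tilde s(x)=W_{j(x)}/n .
$$
For a kernel $K$ and a bandwidth function $h_n(\cdot)$ on the time axis, the covariate order estimator is
$$
\hat\lambda(x)=\frac1{nh}\sum_{i=1}^n\delta_i\,K\Big(\frac{\tilde s(x)-W_i/n}{h}\Big),\qquad h=h_n(\tilde s(x)).
$$

The first two results correspond to Lemma 1.2.1 and Theorem 1.2.1 of KL. Let $\rho_n(w)$ be the conditional intensity of the process at time $w$, given the history $\mathcal F^n_w$ generated by all covariates and the events up to $w$.

**Lemma 2.1** *Under (A), $E(\tilde s(x)-s(x))^2\le 2/(a^2n)$ for every real $x$.*

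**Theorem 2.1** *Assume (A), and let $\mathcal X$ be an interval on which $F$ is strictly increasing, so that $s$ has an inverse $\eta$ on $s(\mathcal X)$. Then*
$$
E\,|\rho_n(w)/n-\lambda(\eta(w))|\to0
$$
*uniformly for $w$ in compact subsets of $s(\mathcal X)\setminus\{ET\}$.*

Call $x\in\mathcal X$ an *inner point* if $F(x-\gamma)<F(x)<F(x+\gamma)$ for all $\gamma>0$. Every point of $\mathcal X$ in the interior of the support of $X$ is inner. In the setting of Theorem 2.1, only the endpoints are not. The main theorem is the following.

**Theorem 2.2** *Assume (A). Let $K\ge0$ be a Borel function with integral 1 which is zero outside $[-1,1]$. Let the $h_n$ be nonrandom positive Borel functions with*
$$
\sup_w h_n(w)\to0,\qquad n\inf_w h_n(w)\to\infty .
$$
*Then, for every compact set $I$ of inner points and every $\epsilon>0$,*
$$
\sup_{x\in I}P\big(|\hat\lambda(x)-\lambda(x)|>\epsilon\big)\to0 .
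$$

For a constant bandwidth the same proof gives a result which is uniform up to and including the endpoints.

**Proposition 2.1** *In Theorem 2.2, let $h_n$ be constant in $w$, and let $\mathcal X$ be a compact interval on which $F$ is strictly increasing. Put*
$$
\kappa_n(x)=\frac1{h_n}\int_0^{W_n/n}K\Big(\frac{\tilde s(x)-w}{h_n}\Big)\,dw .
$$
*Then $\sup_{x\in\mathcal X}P(|\hat\lambda(x)-\kappa_n(x)\lambda(x)|>\epsilon)\to0$ for every $\epsilon>0$.*

The factor $\kappa_n(x)$ equals 1 whenever the smoothing window lies within $[0,W_n/n]$.

### 2.2 Example: The limits of uniformity

Let $X$ be uniform on $[0,1]$, let $Z$ and $C$ be standard exponential variables, with all three independent, and take $K=\frac12\mathbf 1_{[-1,1]}$. This model satisfies all assumptions of KL. Here $\lambda=1$, $T$ is exponential with rate 2, and $s(x)=x/2$.

*One must stay away from the endpoints.* For a constant bandwidth, Proposition 2.1 gives $\hat\lambda(0)\xrightarrow{p}1/2$. Deleting just the endpoints does not restore uniformity, since $P(\hat\lambda(n^{-2})=\hat\lambda(0))\to1$. Similarly, (3.2) below gives $E\rho_n(ET)/n=P(W_n>nET)\to1/2$.

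*The supremum belongs outside the probability.* This is the form of uniformity in the bounds of KL, and the stronger form is false. Take $nh_n=b=\sqrt{\log n}$. There are about $n/4$ disjoint pairs $(i,i+1)$ with covariates in $[1/4,3/4]$. Each has $T_i,T_{i+1}>b$ with probability $e^{-4b}$, independently of the others. Since $ne^{-4b}\to\infty$, such a pair exists with probability tending to 1, and then $\hat\lambda(X_i)\le1/(2b)$.

*Pointwise convergence of the bandwidth is not enough.* Let $h_n(w)=1$ for $0<|w-1/4|<n^{-1/4}$, and $h_n(w)=n^{-1/2}$ elsewhere. Then $h_n(w)\to0$ for each $w$. However, $P(h_n(\tilde s(1/2))=1)\to1$, and so $\hat\lambda(1/2)\xrightarrow{p}1/4$. We therefore read the condition of KL that the bandwidth tends to zero everywhere as a uniform one.

## 3 Proofs

Write $\mu(x)=E(T|x)>0$. The exponential distribution gives
$$
E(\delta|x)=\int_0^\infty\lambda(x)e^{-\lambda(x)t}P(C\ge t|x)\,dt=\lambda(x)\mu(x),\qquad E(T^2|x)\le E(Z^2|x)\le\frac2{a^2}. \tag{3.1}
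$$
By (A) and Scheffé's lemma, the conditional law of $(Z,C)$, and hence that of $(T,\delta)$, is continuous in $x$ in total variation. Thus the density $f_T(\cdot|x)$ is continuous in $x$ in $L^1$, and $\mu(x)=E(\delta|x)/\lambda(x)$ is continuous. Also, $s(x)=\int_{-\infty}^x\mu\,dF$ is continuous and increases exactly where $F$ does.

Uniform convergence on a compact set will be proved by checking convergence along every convergent sequence in the set. "With high probability" means with probability tending to 1.

### 3.1 Proof of Lemma 2.1

The variable $\tilde s(x)$ is the average of $n$ independent copies of $T\mathbf 1(X\le x)$. This has mean $s(x)$ and, by (3.1), variance at most $2/a^2$. ∎

### 3.2 Proof of Theorem 2.1

Put $\ell_n(w)=\lambda(X_i)$ if $W_{i-1}\le nw<W_i$, and $\ell_n(w)=0$ if $nw\ge W_n$. In the history which also records the censorings, the intensity is $n\ell_n(w)$. The innovation theorem (Andersen et al., 1993, p. 80) says that the intensity in a smaller history to which the process is adapted is obtained by conditional expectation. As in KL, we therefore take
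$$
\rho_n(w)/n=E[\ell_n(w)\mid\mathcal F^n_w]. \tag{3.2}
$$

Let $w_n\to s(x_0)<ET$ within $s(\mathcal X)$, where $x_0\in\mathcal X$, and let $\gamma>0$. By Lemma 2.1, with high probability
$$
\tilde s(x_0-\gamma)\le w_n<\tilde s(x_0+\gamma).
$$
(If $x_0$ is the left endpoint of $\mathcal X$, the left side is zero.) On this event $\ell_n(w_n)=\lambda(X_i)$ for some $X_i$ within $\gamma$ of $x_0$. Hence $\ell_n(w_n)\to\lambda(x_0)$ in probability, and in mean by boundedness. Conditional expectation preserves convergence in mean to a constant, and $\lambda(\eta(w_n))\to\lambda(x_0)$. ∎

### 3.3 Proof of Theorem 2.2

Let $x_n\to x_0$ in $I$, and write $j=j(x_n)$, $\lambda_0=\lambda(x_0)$ and $\mu_0=\mu(x_0)$. It suffices to show that $\hat\lambda(x_n)\xrightarrow{p}\lambda_0$. Define
$$
\Lambda(b)=\frac1b\sum_{i=1}^n\delta_i\,K\Big(\frac{W_j-W_i}{b}\Big),\qquad \beta_n(y)=nh_n(y/n),
$$
so that $\hat\lambda(x_n)=\Lambda(\beta_n(W_j))$. The first two steps prove that
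$$
\Lambda(b)\xrightarrow{p}\lambda_0\quad\text{for every nonrandom } b=b_n\to\infty\text{ with } b/n\to0. \tag{3.3}
$$

**Step 1: The Riemann sum.** Put $m=\lceil2b/\mu_0\rceil=o(n)$. Take the samples from one infinite sequence, and condition on a covariate sequence whose empirical distribution functions converge uniformly to $F$, as almost all do. By bounded convergence it is enough to prove (3.3) conditionally. The sorting is now nonrandom, so the pairs $(T_i,\delta_i)$ are independent, each with the law belonging to its covariate.

For every $\gamma>0$, both $(x_0-\gamma,x_n]$ and $(x_n,x_0+\gamma]$ contain a positive limiting fraction of the covariates, because $x_0$ is inner. Hence the $2m$ neighbours $X_{j-m+1},\dots,X_{j+m}$ exist for large $n$ and tend uniformly to $x_0$. Uniformly over these indices, $ET_i\to\mu_0$ and $E\delta_i\to\lambda_0\mu_0$.

Let $D_k=W_j-W_{j-k}$. Up to sign, this is a sum of $|k|$ independent observation times. Bounding its bias and standard deviation gives
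$$
\max_{|k|\le m}E|D_k-k\mu_0|\le o(m)+\sqrt{2m}/a=o(b). \tag{3.4}
$$
In particular, $D_m>b$ and $D_{-m}<-b$ with high probability. In that case only the neighbours contribute, and $\Lambda(b)=Q(K)$, where
$$
Q(\phi)=\frac1b\sum_{-m\le k<m}\delta_{j-k}\,\phi(D_k/b).
$$

Let $\phi$ be Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. By (3.4), replacing each $D_k$ by $k\mu_0$ changes $Q(\phi)$ by $O(m/b^2)\,o(b)=o(1)$ in mean. The new sum has independent terms and variance $O(1/b)$. Its mean is a Riemann sum,
$$
\lambda_0\,\frac{\mu_0}{b}\sum_{-m\le k<m}\phi(k\mu_0/b)+o(1)\to\lambda_0\int\phi .
$$
Therefore
$$
Q(\phi)\xrightarrow{p}\lambda_0\int\phi. \tag{3.5}
$$

This already proves the theorem for a Lipschitz kernel and a constant bandwidth. The other two steps use the following lemma. Write $\|Y\|=E\min(1,|Y|)$. This is subadditive, and $\|Y_n\|\to0$ is equivalent to $Y_n\xrightarrow{p}0$.

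**Lemma 3.1** *Let $f$ be a probability density on $(0,\infty)$ and let $\epsilon>0$. There are $\theta>0$ and $c<\infty$ with the following property. If $Y_1,\dots,Y_r$ are any number of independent positive variables, with densities within $L^1$ distance $\theta$ of $f$, and $V_k=Y_1+\dots+Y_k$, then*
$$
\Big\|\sum_{k=1}^r g(V_k)\Big\|\le\epsilon+c\int g\qquad\text{for every Borel function } g\ge0 .
$$

*Proof.* Choose $L$ and $q<1$ with $\int_0^L\min(f,L)>1-\epsilon$ and $\int e^{-t}f(t)\,dt<q$. For small $\theta$, the density of each $Y_k$ also satisfies both inequalities.

Put $R_k=V_k-Y_1$. After its first visit to an interval of length $L$, this walk can still be there $l$ steps later only if those steps sum to at most $L$. By independence and Markov's inequality, this has probability at most $e^Lq^l$. The expected number of visits is thus at most $e^L/(1-q)$.

Apart from a part of mass less than $\epsilon$, the density of $Y_1$ is bounded by $L\mathbf 1_{[0,L]}$. Integrating over $Y_1$ gives
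$$
\begin{aligned}
\Big\|\sum_k g(V_k)\Big\|&\le\epsilon+L\int_0^L\sum_kEg(t+R_k)\,dt\\
&=\epsilon+L\int g(y)\,E\#\{k:y-L\le R_k\le y\}\,dy\;\le\;\epsilon+\frac{Le^L}{1-q}\int g .\qquad ∎
\end{aligned}
$$

**Step 2: A general kernel.** Keep the conditioning, fix $\epsilon>0$, and take $c$ from Lemma 3.1 with $f=f_T(\cdot|x_0)$. For large $n$ the lemma applies to each of the walks $(D_k)_{1\le k\le m}$ and $(-D_{-k})_{1\le k\le m}$. With $\phi$ as above, use the functions $g(y)=|K-\phi|(\pm y/b)/b$. The remaining term, $k=0$, is at most $|K(0)-\phi(0)|/b\to0$. Hence
$$
\|Q(K)-Q(\phi)\|\le2\epsilon+2c\int|K-\phi|+o(1),
$$
and by (3.5),
$$
\limsup_n\|Q(K)-\lambda_0\|\le2\epsilon+(2c+\lambda_0)\int|K-\phi| .
$$
The functions $\phi$ are dense in $L^1[-1,1]$. Letting first $\phi\to K$ and then $\epsilon\to0$ proves (3.3).

**Step 3: A varying bandwidth.** We now drop the conditioning on the covariates. The idea is that few values of $W_j$ give a bad bandwidth, while the distant observations spread $W_j$ too widely for it to favour those values.

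Choose $u,v$ with $0<F(u)<F(x_0)<F(v)<1$, and take $n$ so large that $u<x_n<v$. Let $\mathcal G$ be generated by the sorted list of observations with covariates in $(u,v]$. Let $\Lambda^\circ(b)$ be the sum $\Lambda(b)$ restricted to these observations. It is $\mathcal G$-measurable, since its differences $W_j-W_i$ involve no other observations.

By Lemma 2.1, both $\tilde s(x_n)-\tilde s(u)$ and $\tilde s(v)-\tilde s(x_n)$ have positive limits in probability. So with high probability both exceed $\sup h_n$, and then
$$
\Lambda^\circ(\beta_n(y))=\Lambda(\beta_n(y))\quad\text{for all } y\ge0. \tag{3.6}
$$

Fix $\epsilon>0$. By Lemma 2.1 and Chebyshev's inequality, there is a nonrandom interval $J\subset[0,\infty)$ of length $O(\sqrt n)$ with $P(W_j\notin J)\le\epsilon$. Consider the set
$$
B=\{y\in J:|\Lambda^\circ(\beta_n(y))-\lambda_0|>\epsilon\},
$$
which is determined by $\mathcal G$. Statement (3.3) applies to $b=\beta_n(y_n)$ for every nonrandom sequence $y_n\ge0$. Together with (3.6), this gives $\sup_yP(y\in B)\to0$. By Fubini's theorem, the Lebesgue measure of $B$ satisfies
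$$
E|B|=o(\sqrt n). \tag{3.7}
$$

Let $n'$ be the number of covariates outside $(u,v]$. Given $\mathcal G$, the number $N$ of covariates at most $u$ is binomial, with $n'$ trials and success probability $F(u)/(F(u)+1-F(v))\in(0,1)$. With high probability $n'\ge nF(u)$. In that case Stirling's formula gives $\max_kP(N=k|\mathcal G)\le d/\sqrt n$, where $d$ depends only on $F(u)$ and $F(v)$.

Given $\mathcal G$, the variable $W_j$ is distributed as $A+V_N$. Here $A=n(\tilde s(x_n)-\tilde s(u))$ is known, and $(V_k)$ is a walk from $V_0=0$, independent of $N$, whose independent steps have the density of $T$ given $X\le u$. Apply Lemma 3.1 with this density, and call its constant $c'$. Separating the case $N=0$, we obtain on $\{n'\ge nF(u)\}$
$$
\begin{aligned}
P(W_j\in B\mid\mathcal G)&\le\frac d{\sqrt n}+E\Big[\min\Big(1,\frac d{\sqrt n}\sum_{k=1}^{n'}\mathbf 1_B(A+V_k)\Big)\,\Big|\,\mathcal G\Big]\\
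&\le\epsilon+\frac{d\,(1+c'|B|)}{\sqrt n}.
\end{aligned}
$$
By (3.7), $P(W_j\in B)\le\epsilon+o(1)$. Finally, by (3.6),
$$
P(|\hat\lambda(x_n)-\lambda_0|>\epsilon)\le P(W_j\notin J)+P(W_j\in B)+o(1)\le2\epsilon+o(1).
$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 3.4 Proof of Proposition 2.1

Let $x_n\to x_0\in\mathcal X$ and $b=nh_n$. In Steps 1 and 2, restrict the sums to the available indices $-k_-\le k<k_+$, where $k_-=\min(m,n-j)$ and $k_+=\min(m,j)$. The corresponding covariates still tend uniformly to $x_0$, since none lie beyond an endpoint. Thus (3.4) holds for $-k_-\le k\le k_+$.

On each side, either these indices exhaust the data, or with high probability they reach beyond the kernel window. The two steps therefore give
$$
\hat\lambda(x_n)-\lambda_0\int_{-k_-\mu_0/b}^{k_+\mu_0/b}K\xrightarrow{p}0 .
$$
For the same reason, with high probability $\kappa_n(x_n)$ is the integral of $K$ from $D_{-k_-}/b$ to $D_{k_+}/b$. By (3.4), these limits differ by $o_p(1)$ from those in the display. The primitive of $K$ is uniformly continuous and $\lambda(x_n)\to\lambda_0$, so the result follows. ∎

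## 4 Conclusions

Under (A), consistency of the covariate order estimator at inner points comes from the identity $E(\delta|x)=\lambda(x)E(T|x)$ and a variance bound for the neighbours of $x$. The proof uses no conditional intensities, stochastic integrals or moments of order statistics. It also treats the random evaluation point directly, and needs neither derivatives in the covariate nor a square integrable kernel.
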